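# A Single Loop and a Short Proof for Concurrent Flow and Fractional Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short derivation of the running times obtained by Garg and Könemann for approximating multicommodity flows and fractional packings. Their bounds for maximum concurrent flow by shortest paths, with or without a bound on cost, follow from one loop and one potential function. The loop has no phases and needs no estimate of the optimum.

## 1 Introduction

Suppose that $k$ commodities share a network with $m$ edges, and that we wish to route the same fraction of every demand, as large a fraction as possible. A natural procedure keeps a length on each edge and always serves the commodity that is furthest behind. It sends this commodity along a shortest path, as much as the bottleneck edge can carry, and lengthens the edges used. It stops when the lengths are large, and scales the flow to fit the capacities.

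This procedure fails even on a single edge. Every step fills the edge, so the number of steps does not depend on $k$, and for large $k$ some commodity is never served. We show that one more rule repairs it: *a step may spend at most a $1/k$ share of the volume of the network.* Here the volume is the sum of capacity times length over all edges, and a step spends the amount it sends times the length of its path.

Exponential lengths go back to Shahrokhi and Matula [12], and building the flow without rerouting goes back to Young [13]. Garg and Könemann [5] introduced steps that saturate the bottleneck. For a packing LP their method has a short and well-known analysis; see [1, 14]. Their improvements in running time, however, were for concurrent flow (Theorems 5.2 and 6.2 of [5]), and there the argument is longer. Steps are nested in iterations, and iterations in phases. The approximation guarantee assumes that the optimum $\beta$ is at least 1, while the number of phases is proportional to $\beta$. One therefore estimates $\beta$ by a separate algorithm, rescales the demands, and doubles them periodically during the run.

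Fleischer [4], Karakostas [7] and Mądry [9] made the method faster and kept this structure. Young [14] treats the demands as covering constraints with weights of their own, and finds the optimum by binary search. Kolmogorov [8] recently analyzed round-robin updates for mixed constraints, again for a feasibility problem. For the more general block-angular problem of Grigoriadis and Khachiyan [6], Müller, Radke and Vygen [10] extended the method of [5], and Blankenburg [2] reduced the number of oracle calls to $O(\omega^{-2}(m+k)\log m)$ for a $(1+\omega)$-approximation. To our knowledge, every earlier proof of a comparable bound includes a stage that locates the optimum.

**Our Contributions.** We remove that stage, and the phases with it. The procedure above solves the block packing problem of Section 3 with $O(\omega^{-2}(m+k)\log m)$ oracle calls. This matches the bound of [2]; what is new is the algorithm and its proof. The spending rule ensures that all the flow sent ahead of the slowest commodity has cost at most the volume. After a correction for this flow, the volume grows just as it does for a packing LP.

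For $k=1$ the spending rule never binds and our argument becomes the standard one, so we claim no simplification in that case. The point is that the theorems on concurrent flow now need only one more inequality than that case does. For maximum multicommodity flow, the bound of [5] depends on the largest number $L$ of edges on a source-sink path. We give it a separate short proof, which measures progress along an optimum flow and uses no dual program.

Table 1 lists the results. They cover all the running-time theorems of [5]; we do not discuss its sections on integrality and on a practical heuristic.

| Problem | Theorem in [5] | Running time proved here | Section |
|---|---|---|---|
| Max. multicommodity flow | 2.1 | $O(\omega^{-2}km\log L\cdot T_{\rm sp})$ | 2 |
| Packing LP | 3.1 | $O(\omega^{-2}m\log m\cdot{\rm nnz}(A))$ | 4 |
| Spreading metrics | 4.1 | $O(\omega^{-2}mn\log m\cdot T_{\rm sp})$ | 4 |
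| Concurrent flow, with or without a cost bound | 5.2, 6.2 | $O(\omega^{-2}(m+k)\log m\cdot T_{\rm sp})$ | 5.1 |
| The same, by min-cost flows | 5.1, 6.1 | $O(\omega^{-2}k\log k\log m\cdot T_{\rm mcf})$, after $k$ single-commodity flow computations | 5.2 |

*Table 1: Times for a $(1+\omega)$-approximation. $T_{\rm sp}$ and $T_{\rm mcf}$, both $\Omega(m)$, are the times for a single-source shortest path computation and a min-cost flow computation. In the fourth row, [5] has $m+k\log m$ in place of $m+k$.*

The multiplicative update and the bottleneck step are taken from [5]. Bounding an old path length by a current one is the monotonicity argument of [5] and Radzik [11]. Serving whoever is furthest behind is familiar from fair queueing [3], and comparing with a fixed optimum flow is also used in [9]. We have not found the spending rule, or the potentials $Z$ and $W$ below, in earlier work.

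Throughout, $0<\omega\le1$ and $\varepsilon=\omega/6$, so that $(1-\varepsilon)^{-3}\le1+\omega$. As in [5], arithmetic operations have unit cost. Logarithms inside $O(\cdot)$ are taken to be at least 1. Besides $1+z\le e^z$ we use only

$$(1+\varepsilon)^z\le 1+\varepsilon z\quad(0\le z\le1),\qquad\qquad \ln(1+\varepsilon)\ge\varepsilon(1-\varepsilon).\tag{1}$$

## 2 Maximum multicommodity flow

We are given a graph with capacities $c(e)>0$ and $k$ source-sink pairs, and wish to maximize the total flow between the pairs. Let $\beta>0$ be the optimum, let $L$ be the largest number of edges on a simple source-sink path, and put $N=(2L)^{1/\varepsilon}$.

The algorithm is that of [5]. Every edge starts with length $l(e)=1$. Let $P$ be a shortest path joining any of the pairs, $\alpha$ its length, and $c$ its smallest capacity. While $\alpha<N/2$, we send $c$ units along $P$ and multiply $l(e)$ by $1+\varepsilon c/c(e)$ for each $e\in P$. Let $f$ be the total amount sent.

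### 2.1 Analysis

An edge is lengthened only when it is shorter than $N/2$, so all lengths stay below $N$. By (1), an edge carrying $z\,c(e)$ units has length at least $(1+\varepsilon)^z$. Hence the flow becomes feasible when divided by $\log_{1+\varepsilon}N$.

**Claim 2.1.** *At termination, $f/\log_{1+\varepsilon}N\ge(1-\varepsilon)^2\beta$.*

*Proof.* Fix an optimum flow $f^*$ on simple paths, and let
$$Z=\frac1\beta\sum_e f^*(e)\,l(e)$$
be the average length of its paths. Initially $Z\le L$, and always $\alpha\le Z$. Since $f^*(e)\le c(e)$, sending $c$ units raises $Z$ by at most $\varepsilon c\alpha/\beta\le(\varepsilon c/\beta)Z$. At termination, therefore,
$$N/2\le\alpha\le Z\le L\,e^{\varepsilon f/\beta}.$$
As $2L=N^\varepsilon$, this gives $\varepsilon f\ge(1-\varepsilon)\beta\ln N$, and the claim follows from (1). □

### 2.2 Running time

Each step multiplies the length of a bottleneck edge by $1+\varepsilon$. So there are at most $m\log_{1+\varepsilon}N=O(\varepsilon^{-2}m\log L)$ steps, each with $k$ shortest path computations.

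**Theorem 2.1.** *A $(1+\omega)$-approximate maximum multicommodity flow can be computed in time $O(\omega^{-2}km\log L\cdot T_{\rm sp})$.*

## 3 Block packing

We are given $k$ *blocks* $K_1,\dots,K_k$, which are polytopes in $\mathbb R^m_{\ge0}$ not containing the origin. We wish to choose $a_j\in K_j$ and a *throughput* $\lambda$, as large as possible, such that
$$\lambda\,(a_1+\dots+a_k)\le\mathbf 1 .$$
One may think of the $m$ rows as edges. A point of $K_j$ is then a way of routing demand $j$, recorded as the fraction of each capacity that it uses. Let $\beta$ be the optimum, attained at $a_1^*,\dots,a_k^*$. An *oracle*, given $j$ and a positive vector $y$, returns an $a\in K_j$ minimizing $y\cdot a$.

The algorithm keeps a length $y(i)$ for each row, and we write $D=\sum_i y(i)$ for the current volume. For each block it keeps the amount $u_j$ served so far and the load $x_j\in\mathbb R^m$ that this has caused. Initially $y=\mathbf 1$, $u_j=0$, $x_j=0$ and $\tau=0$. Put $N=(2m)^{1/\varepsilon}$. While $D<N$, we perform the following step.

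1. Choose $j$ with $u_j=\tau$. Obtain $a\in K_j$ from the oracle, and let $p=y\cdot a$.
2. Let $\displaystyle\Delta=\min\Big\{\frac1{\max_i a(i)},\ \frac{D}{kp}\Big\}$.
3. Add $\Delta$ to $u_j$ and $\Delta a$ to $x_j$. Multiply each $y(i)$ by $1+\varepsilon\Delta a(i)$.
4. Set $\tau$ to the smallest of $u_1,\dots,u_k$.

The output is $a_j=x_j/u_j$ for all $j$, and $\lambda=\tau/\log_{1+\varepsilon}D$.

### 3.1 Analysis

Since $\Delta a(i)\le1$, it follows from (1) that at all times
$$\sum_j x_j(i)\le\log_{1+\varepsilon}y(i)\le\log_{1+\varepsilon}D.\tag{2}$$
If $\tau>0$, each $x_j/u_j$ is a convex combination of points of $K_j$ and is at most $x_j/\tau$. So (2) shows that the output is feasible once $\tau>0$. It remains to show that $\tau$ is large.

**Claim 3.1.** *After every step, $\displaystyle D\le2m\exp\Big(\frac{\varepsilon\tau}{(1-\varepsilon)\beta}\Big)$.*

*Proof.* Let $p_j$ be the value of $p$ when block $j$ was last served, or 0 if it has not been served. At that moment $p_j\le y\cdot a_j^*$, and lengths only grow. Hence
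$$\sum_j p_j\le y\cdot\sum_j a_j^*\le D/\beta.\tag{3}$$
Block $j$ is served only when $u_j=\tau$, and $\tau$ never decreases. Its lead $u_j-\tau$ is therefore at most the amount $\Delta$ it last received, and line 2 gives $p_j(u_j-\tau)\le D/k$. Consequently
$$W\overset{\rm def}{=}D-\varepsilon\sum_j p_j\,(u_j-\tau)\ \ge\ (1-\varepsilon)D.\tag{4}$$
Both (3) and (4) hold before line 4 as well as after it.

Initially $W=m$. Lines 1–3 leave $W$ unchanged, because $D$ grows by $\varepsilon\Delta p$ while the $j$th term of the sum goes from 0 to $\Delta p$. If line 4 raises $\tau$ by $h$, then by (3) and (4) it raises $W$ by
$$\varepsilon h\sum_j p_j\ \le\ \frac{\varepsilon h}{(1-\varepsilon)\beta}\,W.$$
Thus $W\le m\exp\big(\varepsilon\tau/((1-\varepsilon)\beta)\big)$, and $D\le2W$ by (4). □

At termination $2m\le D^\varepsilon$, so the claim yields $\varepsilon\tau\ge(1-\varepsilon)^2\beta\ln D>0$. By (1),
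$$\lambda=\frac{\tau\ln(1+\varepsilon)}{\ln D}\ge(1-\varepsilon)^3\beta .$$

### 3.2 Running time

Let $T=\lceil\log_{1+\varepsilon}N\rceil=O(\varepsilon^{-2}\log m)$. If the first term attains the minimum in line 2, then some row is a *bottleneck* and its length is multiplied by $1+\varepsilon$. After this has happened $T$ times to one row, $D\ge N$. Otherwise the step is *capped*, and $D$ is multiplied by $1+\varepsilon/k\ge(1+\varepsilon)^{1/k}$. After $kT$ capped steps, again $D\ge N$. So there are at most $(m+k)T$ steps. Keeping the $u_j$ in a heap, we obtain our main theorem.

**Theorem 3.1.** *Let $K_1,\dots,K_k\subseteq\mathbb R^m_{\ge0}\setminus\{0\}$ be polytopes given by linear minimization oracles. The algorithm finds a feasible solution of throughput at least $\beta/(1+\omega)$ with $O(\omega^{-2}(m+k)\log m)$ oracle calls and $O(m+\log k)$ further operations per call.*

## 4 Packing LP and spreading metrics

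Consider $\max\{c^Tx: Ax\le b,\ x\ge0\}$, where $b,c>0$ and $A\ge0$ has $m$ rows and no zero row or column. Take $k=1$, and let $K_1$ be the convex hull of the normalized columns $\big(A(i,q)/(b(i)c(q))\big)_i$. Solutions of throughput $\lambda$ correspond to feasible $x$ with $c^Tx=\lambda$. The oracle scans the ${\rm nnz}(A)$ non-zero entries of $A$.

The run also solves the dual program. Let $\hat\beta$ be the smallest value of $D/p$ seen in line 2. In the step attaining it, the numbers $y(i)/(b(i)p)$ form a feasible dual solution of value $\hat\beta$. The proof of Claim 3.1 uses $\beta$ only through $\sum_jp_j\le D/\beta$, and this inequality also holds with $\hat\beta$. Hence $\lambda\ge(1-\varepsilon)^3\hat\beta$, and by weak duality both solutions are within a factor $1+\omega$ of optimal.

**Theorem 4.1.** *Such a packing LP and its dual can be $(1+\omega)$-approximated with $O(\omega^{-2}m\log m)$ searches for a shortest normalized column. For an explicit matrix the time is $O(\omega^{-2}m\log m\cdot{\rm nnz}(A))$.*

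In the spreading metric problem we have a connected graph with $n$ vertices and edge costs $c(e)>0$. We seek lengths $l\ge0$ minimizing $\sum_ec(e)l(e)$ subject to
$$\sum_{v\in S}{\rm dist}_l(r,v)\ge g(|S|)\qquad\text{for all } r\in S\subseteq V .$$
Feasibility requires $g(1)\le0$, and we may assume that $g$ is positive somewhere. As in [5], we impose each constraint with $g(|S|)>0$ on the distances in every spanning tree. The constraints become linear with non-negative coefficients, so the problem is the dual of a packing LP with $m$ rows.

For fixed $r$ and $|S|$, the shortest column comes from the shortest path tree at $r$, under lengths $y(e)/c(e)$, and the $|S|$ vertices nearest to $r$. One search therefore takes $n$ shortest path computations, each listing the vertices by distance as Dijkstra's algorithm does.

**Theorem 4.2.** *A feasible instance of the spreading metric problem can be $(1+\omega)$-approximated in time $O(\omega^{-2}mn\log m\cdot T_{\rm sp})$.*

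## 5 Maximum concurrent flow

The graph has capacities $c(e)>0$, and commodity $j$ has distinct terminals $s_j,t_j$ and a demand $d(j)>0$. We seek the largest $\lambda$ for which $\lambda d(j)$ units of every commodity can be routed at once. In the cost-bounded problem there are also edge costs $b(e)\ge0$, and the total cost may not exceed $B>0$. We assume that every $t_j$ is reachable from $s_j$, since otherwise the optimum is 0. We also delete isolated vertices and merge commodities with the same terminals, so that $\log k=O(m)$.

Take one row for each edge and, if there is a cost bound, an extra row 0. A simple $s_j$-$t_j$ path $P$ gives the vector with entry $d(j)/c(e)$ for $e\in P$, entry $d(j)\sum_{e\in P}b(e)/B$ in row 0, and zeros elsewhere. Let $K_j$ be the convex hull of these vectors. By path decomposition, the resulting block packing problem is exactly the flow problem.

### 5.1 Using shortest paths

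The oracle is a shortest path computation under the lengths
$$l(e)=y(e)/c(e)+y(0)\,b(e)/B,$$
where the second term is omitted if there is no cost bound. Theorem 3.1 applies directly.

**Theorem 5.1.** *A $(1+\omega)$-approximate maximum concurrent flow, with or without a cost bound, can be computed in time $O(\omega^{-2}(m+k)\log m\cdot T_{\rm sp})$.*

Following Karakostas [7], one may instead make a single block of all commodities with a common source, by adding their polytopes. The oracle then routes these demands along one shortest path tree. There are $O(m)$ blocks, so the time is $O(\omega^{-2}m\log m\cdot T_{\rm sp})$, with the flow given as a weighted list of trees.

### 5.2 Using min-cost flows

A stronger oracle reduces the number of steps when $k$ is small. This is the only variant that uses a preliminary bound on $\beta$.

For each commodity, compute the largest multiple of its demand that it can route alone, within the cost bound if there is one. Let $z$ be the least of these $k$ numbers. Then $\beta\le z$, and averaging the $k$ flows shows that $\beta\ge z/k$. At the start of any step $D<N$, so (2) shows that throughput $\tau/T$ is feasible. Hence
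$$\sigma\overset{\rm def}{=}\max\{z/k,\ \tau/T\}\le\beta .$$

In line 1 we now compute a min-cost $s_j$-$t_j$ flow of value $d(j)$, with costs $l(e)$ and capacities $c(e)/\sigma$. Since the costs are positive, this flow has no cycles and gives a point $a\in K_j$. The flow $a_j^*$ respects these capacities, so $y\cdot a\le y\cdot a_j^*$. Section 3.1 needs nothing more from the oracle, and the approximation guarantee stands.

As before, at most $kT$ steps are capped and at most $T$ have row 0 as bottleneck. Every other step has an edge as bottleneck, and so has $\Delta\ge\sigma$. Fix a commodity, and let $\tau_1,\tau_2,\dots$ be the values of $\tau$ at the start of its steps of this last kind. A commodity is served only when $u_j=\tau$, so
$$\tau_{r+1}\ge\tau_r+\max\{z/k,\ \tau_r/T\}.$$
The first $T$ terms bring this sequence up to $Tz/k$, and every further $T$ terms at least double it. Since $\tau_r\le T\beta\le Tz$, it has at most $(2+\log_2k)T$ terms. There are thus $O(kT\log k)$ steps in all.

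Without a cost bound, $z$ is found by $k$ maximum flow computations, each a special case of min-cost flow. With a cost bound, let $T_{\rm mcbf}$ be the time to find a maximum single-commodity flow of cost at most $B$.

**Theorem 5.2.** *A $(1+\omega)$-approximate maximum concurrent flow can be computed in time $O(\omega^{-2}k\log k\log m\cdot T_{\rm mcf})$. With a cost bound, the time is $O(\omega^{-2}k\log k\log m\cdot T_{\rm mcf}+kT_{\rm mcbf})$.*
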